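# Rigidity of Eigenspace Extractors for Ordered Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered eigenfunctions of a contextual kernel are usually learned by starting from an *eigenspace extractor*, an objective whose minimizers span the leading eigenfunctions. The standard extractors come from variational principles for matrices, although the definition does not require this. We ask what else an extractor could optimize. We allow arbitrary output spaces, and we require only that minimizers carry the same information as the top $k$ singular functions. We prove that the optimal value of such an objective is locally a strictly decreasing function of the top $k$ singular values alone. For contrastive extractors with an arbitrary critic, we deduce that the centered score kernel has the true singular functions as its own, *in the correct order*, without nesting. For $k\ge2$, the quadratic penalty is the only analytic penalty with positive curvature that any critic can turn into an extractor, even near a single distribution. Finally, no minibatch loss that is bounded below is an extractor for all distributions.

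## 1 Introduction

Spectral theory gives representation learning a definite target. Several self-supervised objectives are minimized by the leading singular functions of the kernel that relates an input to its context (HaoChen et al., 2021; Johnson et al., 2023; Zhai et al., 2025). Varıcı et al. (2025) turn this observation into a modular framework. They call an objective an *eigenspace extractor* if its minimizers span the leading singular functions, and they obtain ordered functions from extractors by nesting or by the Rayleigh–Ritz method.

Their framework is instantiated with low-rank approximation (LoRA) and Rayleigh quotient optimization (RQ), and they suggest looking for broader classes of objectives. The space of candidates is large. A loss may use higher moments, nonlinear critics, or any statistic of a batch. Ray et al. (2026) show that other divergences lead, to second order, to weighted spectral problems, and that the outcome also depends on the parameterization. This leaves open whether a suitable critic could compensate for a different loss.

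We study the converse problem: *what does being an eigenspace extractor force on an objective?* One expects the optimal value to depend on the joint law of the leading singular functions, including their tails and cluster structure. Our main result is that, locally, none of this can matter. Only the $k$ singular values remain. The proof gradually deforms a distribution by splitting and merging inputs, in a way that can never improve the optimal value.

We then apply this principle to contrastive learning. It determines the centered score kernel at every minimizer up to $k$ weights, and it forces those weights to be strictly ordered. It also singles out the quadratic penalty among divergence-based losses, whatever the critic. Appendix A compares these results with earlier work.

## 2 Problem Setting

**Notation.** A *distribution* $P$ has positive entries on a product $\mathcal X\times\mathcal A$ of finite sets, whose sizes may vary. Its marginals are $p$ and $r$. Inner products and unmarked norms are those of $L^2(p)$, $L^2(r)$ and $L^2(p\otimes r)$. We identify a kernel with its integral operator and write $\phi\otimes\psi$ for the kernel $\phi(x)\psi(a)$. Since we seek necessary conditions, testing objectives only on finite sets weakens our hypotheses.

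### 2.1 Spectral Decomposition of the Contextual Kernel

The contextual kernel has the singular value decomposition (SVD)
$$K(x,a)=\frac{P(x,a)}{p(x)r(a)}=1+\sum_{i\ge1}s_i\,\phi_i(x)\psi_i(a),$$
where we pad the singular values with zeros and do not count the constant pair. Fix $k\ge1$. We call $P$ **regular** if $s_1>\dots>s_k>s_{k+1}$. We write $s=(s_1,\dots,s_k)$, $\phi=(\phi_1,\dots,\phi_k)$ and $\psi=(\psi_1,\dots,\psi_k)$.

To compare distributions on different sets, we use the $L^2$ distance from graph limit theory (Lovász, 2012):
$$\operatorname{dist}(P,Q)=\inf_{\pi,\pi'}\Big(\mathbb E_{(x,x')\sim\pi}\,\mathbb E_{(a,a')\sim\pi'}\big[K_P(x,a)-K_Q(x',a')\big]^2\Big)^{1/2}.$$
Here $\pi$ couples the input marginals and $\pi'$ couples the context marginals. This is a pseudometric. Entrywise convergence on fixed sets implies convergence in it, and Weyl's inequality gives $|s_i(P)-s_i(Q)|\le\operatorname{dist}(P,Q)$.

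Throughout, $\mathcal P$ is a nonempty **open** set of regular distributions. It may be an arbitrarily small ball.

### 2.2 Objectives and Extractors

Encoders are unrestricted maps $\Phi:\mathcal X\to\mathcal Z$ and $\Psi:\mathcal A\to\mathcal Z'$ into two fixed sets. An **objective** $\mathcal L_P(\Phi,\Psi)\in\mathbb R\cup\{+\infty\}$ is any function of the law of $(\Phi(x),\Psi(a))$ under $P$. This expresses sample access to the contextual kernel. Its **optimal value** is
$$V(P)=\inf_{\Phi,\Psi}\mathcal L_P(\Phi,\Psi).$$

We assume that $V$ is upper semicontinuous on each fixed $\mathcal X\times\mathcal A$. This is automatic if $\mathcal L_P(\Phi,\Psi)$ is continuous in $P$. In particular, it holds for every **minibatch loss**
$$\mathcal L_P(\Phi,\Psi)=\mathbb E_{P^{\otimes m}}\,\ell\big((\Phi(x_j),\Psi(a_j))_{j\le m}\big),\tag{1}$$
with no regularity required of the real function $\ell$.

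**Definition 1 (Extractor).** An objective is a **$k$-extractor on $\mathcal P$** if, for each $P\in\mathcal P$, the value $V(P)$ is finite and attained, and every minimizer satisfies
$$\Phi(x)=\Phi(x')\iff\phi(x)=\phi(x'),\qquad \Psi(a)=\Psi(a')\iff\psi(a)=\psi(a').$$

This asks for identifiability up to an arbitrary injective map, which may depend on $P$. It is implied by the span condition of Varıcı et al. (2025), with dimension $d=k+1$ because they count the constant. LoRA, constrained RQ and their jointly nested versions are all $k$-extractors on the set of regular distributions.

> **Objective.** Find the structure that every $k$-extractor must have.

## 3 Invariance Principle for Eigenspace Extractors

This section treats general objectives. We first describe the optimal value, then its derivative, and then an obstruction for minibatch losses.

### 3.1 From Eigenspace to Eigenvalues

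**Theorem 1** (Proof in Appendix B.4). *Consider a $k$-extractor on $\mathcal P$. Let $P_0\in\mathcal P$ and $1/B<K_{P_0}<B$. There are $\varepsilon>0$ and a function $\Theta$ such that*
$$V(P)=\Theta\big(s_1(P),\dots,s_k(P)\big)$$
*for every $P$, on sets of any size, in*
$$\mathcal N=\{P:\operatorname{dist}(P,P_0)<\varepsilon,\ 1/B<K_P<B\}\subset\mathcal P.$$
*On a box around $s(P_0)$, the function $\Theta$ is strictly decreasing in each coordinate.*

*Proof Sketch.* Merging inputs cannot lower $V$. Splitting an input without changing the top singular functions leaves $V$ fixed. Alternating these operations transfers dependence from one input to another, but merging distant inputs reduces the singular values. We therefore route the transfer along a long chain of rare intermediate inputs, which makes this reduction negligible. The same construction follows the reversed path, so $V$ is constant along it. Such paths generate all deformations that fix the marginals and $s$. A coupling then removes the restriction on marginals.

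**Remark 1 (Sharpness).** Every continuous $\Theta$ that is strictly decreasing in each coordinate occurs. Take outputs in $\mathbb R^k$ and apply $\Theta$ to their canonical correlations, with loss $+\infty$ when a covariance is singular. These correlations are at most $s_1,\dots,s_k$. Equality throughout holds exactly when the centered encoders span the top singular spaces (Varıcı et al., 2025, Theorem 7).

The conclusion becomes global under a positivity condition like the one that Varıcı et al. (2025) use for synthetic kernels.

**Corollary 1** (Proof in Appendix B.4). *For a $k$-extractor on all regular distributions, $V$ is a single function of $s$ on the regular distributions with $\sum_{i\le k}s_i\|\phi_i\|_\infty\|\psi_i\|_\infty<1$.*

### 3.2 Influence of a Training Pair

Theorem 1 determines how the loss at a minimizer responds to a change in the data. Define
$$h_i(x,a)=\phi_i(x)\psi_i(a)-\tfrac{s_i}{2}\big(\phi_i(x)^2+\psi_i(a)^2\big).$$

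**Theorem 2.** *Let $(\Phi,\Psi)$ minimize a $k$-extractor at $P\in\mathcal P$. Suppose that $Q\mapsto\mathcal L_Q(\Phi,\Psi)$ is differentiable at $P$, as it is for every minibatch loss. Then there are $\theta_1,\dots,\theta_k\ge0$ such that, for every signed measure $D$ of total mass zero,*
$$\frac{d}{dt}\Big|_{t=0}\mathcal L_{P+tD}(\Phi,\Psi)=-\sum_{i=1}^k\theta_i\sum_{x,a}D(x,a)\,h_i(x,a).$$

*Proof.* The top $k$ singular triples are smooth near $P$. The value $s_i$ is the correlation of $\phi_i(x)$ and $\psi_i(a)$, and this pair of functions is a critical point of correlation. Differentiating with the functions held fixed therefore gives $ds_i(D)=\sum Dh_i$. The direction $D_j=(p\phi_j)\otimes(r\psi_j)$ has $ds_i(D_j)=\mathbf 1\{i=j\}$, so $s$ is a submersion.

On the level set of $s$ near $P$, Theorem 1 gives $\mathcal L_Q(\Phi,\Psi)\ge V(Q)=\mathcal L_P(\Phi,\Psi)$. The formula follows from the Lagrange multiplier rule. Moving along $-D_j$ lowers only $s_j$ and so raises $V$. Hence $\theta_j\ge0$. ∎

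Thus, at an optimum, the influence of a training pair is a specific quadratic polynomial in the singular functions, for every batch size.

### 3.3 Losses That Are Bounded Below

A simpler argument rules out many practical losses as extractors for all distributions.

**Proposition 1** (Proof in Appendix B.5). *Let $0\le\tau<1$. If $\ell$ is bounded below, then (1) is not a $k$-extractor on the set of regular distributions with $s_k>\tau$. The same holds for a single shared encoder and positive-pair distributions.*

This covers finite-batch InfoNCE with any critic, VICReg (Bardes et al., 2022), and the $\ell_2$-normalized spectral contrastive loss. In particular, squared alignment plus nonnegative batch penalties cannot be exact on such a class at any batch size. The sample splitting used by Varıcı et al. (2025) avoids this obstruction, because a product of two independent estimates can be arbitrarily negative.

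## 4 Contrastive Objectives

We now specialize to objectives with one term for positive pairs and one for independent pairs:
$$\mathcal L_P(\Phi,\Psi)=-\mathbb E_P\,\sigma(\Phi(x),\Psi(a))+\mathbb E_{p\otimes r}\,\rho(\Phi(x),\Psi(a)).\tag{2}$$
The critic $\sigma$ and the repulsion $\rho$ are arbitrary real functions on $\mathcal Z\times\mathcal Z'$. Put $\gamma=\rho-\sigma$. Once the encoders are fixed, we regard all three as functions of $(x,a)$. The **centered score kernel** is
$$\tilde\sigma=\sigma-\mathbb E_{x\sim p}\,\sigma-\mathbb E_{a\sim r}\,\sigma+\mathbb E_{p\otimes r}\,\sigma .$$

### 4.1 Ordered Eigenfunctions without Nesting

**Theorem 3** (Proof in Appendix C.2). *Suppose that (2) is a $k$-extractor on $\mathcal P$. At every $P\in\mathcal P$, every minimizer has the following properties.*

1. *The centered score kernel is $\tilde\sigma=\sum_{i\le k}\theta_i\,\phi_i\otimes\psi_i$, with $\theta_1>\theta_2>\dots>\theta_k>0$.*
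2. *For one constant $c$,*
$$\mathbb E_{a\sim r}\,\gamma(x,a)=c+\tfrac12\sum_i\theta_is_i\phi_i(x)^2,\qquad \mathbb E_{x\sim p}\,\gamma(x,a)=c+\tfrac12\sum_i\theta_is_i\psi_i(a)^2.$$
3. *There is a polynomial $q$, of degree at most two in each of its two vector arguments, with $\gamma(x,a)=q(\phi(x),\psi(a))$.*

By part 1, an SVD of the centered scores returns the true singular functions in order, up to signs. The Rayleigh–Ritz method needs a linear basis of the eigenspace. Here the encoders may be arbitrarily distorted, since the critic is forced to undo the distortion. Parts 1 and 3 together show that, on the range of a minimizer, the objective involves only first and second moments of $(\phi,\psi)$.

**Example 1.** For LoRA, $\sigma(u,v)=2u^\top v$ and $\rho(u,v)=(u^\top v)^2$. At a minimizer, $\Phi^\top\Psi=1+\sum_{i\le k}s_i\phi_i\psi_i$. Hence $\theta_i=2s_i$, $c=-1$ and $\gamma=(\sum_{i\le k}s_i\phi_i\psi_i)^2-1$.

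### 4.2 Uniqueness of Low-rank Approximation

Variational forms of $f$-divergences have $\rho=g\circ\sigma$ for a convex penalty $g$. The next result determines which penalties can be made into extractors.

**Theorem 4** (Proof in Appendix C.3). *Let $k\ge2$, and let $g$ be real-analytic with $g''>0$ on an open interval $I$. Suppose that, for some output sets and some critic $\sigma$ with values in $I$, the objective*
$$-\mathbb E_P\,\sigma(\Phi,\Psi)+\mathbb E_{p\otimes r}\,g\big(\sigma(\Phi,\Psi)\big)$$
*is a $k$-extractor on a nonempty open set. Then $g$ is a quadratic polynomial. Conversely, every strictly convex quadratic on $\mathbb R$ admits a critic that gives a $k$-extractor on all regular distributions.*

**Connection to logistic losses.** Consider $\mathbb E_P\log(1+e^{-t})+\lambda\,\mathbb E_{p\otimes r}\log(1+e^{t})$, where $\lambda>0$ and $t$ is any function of the two embeddings. This has $\sigma=-\log(1+e^{-t})$ and $g(y)=-\lambda\log(1-e^y)$ on $(-\infty,0)$. For $k\ge2$, it is therefore not an extractor on any open set.

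**Connection to InfoNCE.** With infinitely many negatives, InfoNCE is $-\mathbb E_P\,t+\mathbb E_x\log\mathbb E_a e^t$. Up to a constant, this is the minimum over functions $b(x)$ of
$$-\mathbb E_P(t-b)+\mathbb E_{p\otimes r}\,e^{t-b}.$$
The unique optimal $b$ is a function of $\Phi$, so appending it to the encoder preserves Definition 1. Theorem 4 with $g=\exp$ then excludes InfoNCE as well. No similarity function, temperature, projection head or embedding dimension changes either conclusion.

## 5 Conclusion and Future Work

Requiring minimizers to carry exactly the information in the top singular functions forces the optimal value to be locally spectral. In the contrastive case, it also forces an ordered score kernel and a second-moment loss.

Three questions remain. First, we do not know whether a single $\Theta$ works on all regular distributions, beyond the class in Corollary 1. Second, Theorems 1–4 concern two encoders, and Theorem 4 needs $k\ge2$; shared encoders and the case $k=1$ of that theorem require further arguments. Third, our results concern exact extraction. A quantitative version would measure how closely a non-quadratic loss can approximate an extractor.

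# Appendix

## A Additional Discussion on Related Work

**Constructions of extractors.** HaoChen et al. (2021), Ryu et al. (2024), Zhai et al. (2025) and Varıcı et al. (2025) prove that particular objectives recover leading eigenspaces. Theorems 1–3 give necessary conditions instead. Ray et al. (2026) are closest in motivation. They expand a given discrepancy around an exact fit and obtain a curvature-weighted approximation problem. Theorem 4 is exact, needs no near fit, and covers all critics at once.

**Dependence measures.** Xu and Zheng (2024) are closest in setting. Our definition of an objective is essentially the first axiom of their D-losses. Under an additional projection axiom, they show that the optimal value is determined by the joint law of *all* nontrivial singular functions. The analogous reduction to the top $k$ functions is our Lemma 1(b). Theorem 1 goes further, from this joint law to $k$ numbers. Singular values are known to satisfy data processing inequalities (see Calmon et al., 2017). Theorem 1 is a local converse, since its invariance statement uses only semicontinuity and Lemma 1(a,b).

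**Elicitation.** Losses minimized by the mean are Bregman losses (Savage, 1971; Banerjee et al., 2005). We ask an analogous question for singular functions. Frongillo (2022) constructs scores for eigenvectors of a density matrix. In our setting, the loss sees only embeddings, and the inner products depend on the unknown distribution.

**Sources of techniques.** Replacing one lossy step by many nearly lossless steps is the idea behind Zeno dragging of quantum states (Aharonov and Vardi, 1980). Lemma 6 is a version of the dimension count of Sontag (2002). The competing independent factors in Proposition 1 resemble constructions used to study feature suppression (Chen et al., 2021).

## B Proofs for the Invariance Principle

We view $P$ as a list of rows. Row $x$ has *mass* $p(x)$ and *profile* $K_x=K(x,\cdot)$, a positive function of mean one. The Gram operator
$$G=\sum_xp(x)\,K_x\otimes K_x$$
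on $L^2(r)$ fixes constants and has eigenpairs $(s_i^2,\psi_i)$. For $s_i>0$ we have $\phi_i(x)=\langle K_x,\psi_i\rangle/s_i$. Every statement about rows has a counterpart for columns.

### B.1 Merging and Splitting

**Lemma 1.** *Let $Q$ be the image of $P$ under surjections $\mathcal X\to\mathcal X'$ and $\mathcal A\to\mathcal A'$.*

- *(a) We have $V(P)\le V(Q)$.*
- *(b) If $P\in\mathcal P$ and its functions $\phi,\psi$ are constant on the fibers, then $V(P)=V(Q)$.*
- *(c) If $P,Q\in\mathcal P$ and the function $\phi$ of $P$ is not constant on some fiber, then $V(P)<V(Q)$.*

*Proof.* Encoders for $Q$ lift to encoders for $P$ with the same loss, which gives (a). In (b), a minimizer for $P$ is constant on the fibers and so descends to $Q$. In (c), equality would make the lift of a minimizer for $Q$ a minimizer for $P$, contrary to Definition 1. ∎

In particular, replacing a row by several copies of its profile, with the same total mass, changes neither $V$ nor membership in $\mathcal P$.

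**Lemma 2.** *Let $P$ be regular. Form $R$ by splitting each row $x$ into rows with masses $m_{xl}$ and positive profiles $K_x+b_{xl}$. Suppose that $\sum_lm_{xl}b_{xl}=0$, that each $b_{xl}$ is orthogonal to $1,\psi_1,\dots,\psi_k$, and that*
$$\sum_{x,l}m_{xl}\|b_{xl}\|^2<s_k^2-s_{k+1}^2.$$
*If $R\in\mathcal P$, then $V(R)=V(P)$.*

*Proof.* The Gram operator increases by $\sum m_{xl}\,b_{xl}\otimes b_{xl}$. This term annihilates $1,\psi_1,\dots,\psi_k$, and its norm is less than the gap. So $R$ has the same $s$ and $\psi$ as $P$. Its left singular functions are $\langle K_x+b_{xl},\psi_i\rangle/s_i=\phi_i(x)$. Apply Lemma 1(b). ∎

### B.2 Transport along a Chain of Rare Inputs

Fix the marginals $p,r$, and let $L^2_0$ denote the mean-zero subspaces. Let $\mathcal K$ be the set of kernels of members of $\mathcal P$ with these marginals. It is open in the affine space $1+L_0^2(p)\otimes L_0^2(r)$, and we regard $V$ as a function on it.

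For $K\in\mathcal K$, let $E_\phi$ and $E_\psi$ be the orthogonal projections onto the spans of $\phi$ and $\psi$. Define
$$H_K(D)=D-E_\phi DE_\psi .$$

**Lemma 3.** *Let $\mathcal C\subset\mathcal K$ be compact. For $K\in\mathcal C$, for $D\in L_0^2(p)\otimes L_0^2(r)$ with $\|D\|\le1$, and for small $\delta>0$, there is $K'\in\mathcal K$ with*
$$K'=K+\delta H_K(D)+O(\delta^2),\qquad V(K)\le V(K').$$
*The range of $\delta$ and the implied constant are uniform in $K$ and $D$.*

*Proof.* **Reduction to one transfer.** Write $H_K(D)=D(I-E_\psi)+(I-E_\phi)DE_\psi$. Fix a row $x$. The first term is the sum over $x'\ne x$ of the directions
$$\Big(\frac{\mathbf 1_{x'}}{p(x')}-\frac{\mathbf 1_x}{p(x)}\Big)\otimes(I-E_\psi)b,\tag{3}$$
with $b=p(x')D(x',\cdot)\in L^2_0(r)$. The second term is a sum of analogous column directions.

It suffices to realize one direction (3), uniformly on a compact neighborhood of $\mathcal C$. Indeed, each step moves the projections by $O(\delta)$, so the steps can be composed with total error $O(\delta^2)$.

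Let $c_0\le K\le C_0$ on this neighborhood, with $c_0>0$. By rescaling $b$ and $\delta$, we may assume that every orthogonal projection of $b$ has sup norm at most $c_0/4$.

**Construction.** Put $N=\lceil1/\delta\rceil$ and $\eta=\delta/(2N^2)$. Split off from row $x$ a chain of $N-1$ copies, each of mass $3\eta$, and label them $1,\dots,N-1$. Label the rest of $x$ by $0$, and label $x'$ by $N$. The chain has total mass $O(\delta^2)$. Write $m_j$ and $K_j$ for the mass and current profile of row $j$.

Repeat the following round $N^2$ times.

1. Let $\beta=(I-E_\psi)b$, computed for the current distribution.
2. From each row $j\in\{0,\dots,N\}$, split off two pieces of mass $\eta$, with profiles $K_j+\beta$ and $K_j-\beta$.
3. Merge the first piece into row $\min(j+1,N)$ and the second into row $\max(j-1,0)$.

A round preserves all masses. It replaces each interior profile by $(K_{j-1}+K_j+K_{j+1})/3$. It adds $\eta(K_1-K_0-2\beta)$ to $m_0K_0$, and it adds $\eta(K_{N-1}-K_N+2\beta)$ to $m_NK_N$.

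**Validity of the rounds.** While the profiles $K_j$ lie in $[c_0/2,2C_0]$, the two end profiles move by $O(\eta)$ per round, and hence by $O(\delta)$ in total. Interior profiles are averages of earlier profiles. By induction, these bounds hold throughout when $\delta$ is small, and all pieces have positive profiles.

Every intermediate distribution differs from the initial one by $O(\delta)$ in profile, except on rows with bounded profiles and total mass $O(\delta^2)$. It is therefore at distance $O(\delta)$ from the initial distribution and lies in $\mathcal P$. Its Gram operator is also within $O(\delta)$ of the initial one. By the spectral gap, $\beta=\beta_0+O(\delta)$ in every round, where $\beta_0$ is the initial value.

In step 2, the sum in Lemma 2 is $2(N+1)\eta\|\beta\|^2=O(\delta^2)$. So step 2 preserves $V$. Step 3 does not decrease $V$, by Lemma 1(a).

**Net effect.** Let $M=\sum_{j=0}^N(j/N)\,m_jK_j$. One round changes $M$ by exactly
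$$\frac\eta N\Big[\sum_{j=0}^{N-1}(K_j+\beta)-\sum_{j=1}^{N}(K_j-\beta)\Big]=2\eta\beta+\frac\eta N(K_0-K_N).$$
The $N^2$ rounds thus change $M$ by $\delta\beta_0+O(\delta^2)$. At all times $M=m_NK_N+O(\delta^2)$, so $p(x')K_{x'}$ also changes by $\delta\beta_0+O(\delta^2)$.

Finally, merge the chain back into row $x$. This restores the marginal $p$ and does not decrease $V$. The context marginal and all other rows are unchanged, so $p(x)K_x$ changes by the opposite amount. This realizes (3). ∎

### B.3 Paths with Fixed Singular Values

We use the Chow–Rashevskii theorem (Agrachev and Sachkov, 2004, Chapter 5). It states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of these fields.

**Lemma 4.** *The value $V$ is constant along every continuous path in $\mathcal K$ on which $s$ is constant.*

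*Proof.* First consider a smooth path $K(t)$ in $\mathcal K$, $0\le t\le1$, with $E_\phi\dot KE_\psi=0$ at all times. Call such a path *horizontal*. It is a trajectory of the smooth field $(t,K)\mapsto H_K(\dot K(t))$.

Lemma 3 gives an Euler scheme for this field with local error $O(\delta^2)$, along which $V$ does not decrease. By the discrete Gronwall inequality, the scheme stays in a compact neighborhood of the path, and its endpoint tends to $K(1)$. Upper semicontinuity gives $V(K(0))\le V(K(1))$. Reversing the path gives equality.

Now fix $s$. By copying rows and columns, we may assume that $n=\dim L_0^2(p)$ and $m=\dim L^2_0(r)$ exceed $k$. In orthonormal coordinates, write
$$K=1+U\begin{pmatrix}\operatorname{diag}(s)&0\\0&R\end{pmatrix}W^\top,\qquad U\in O(n),\quad W\in O(m),\quad\|R\|_{\rm op}<s_k.$$
The triples $(U,W,R)$ with $K\in\mathcal K$ form an open set.

Let $\Omega_{il}=e_ie_l^\top-e_le_i^\top$. Translations of $R$ give horizontal paths. So do the motions $U\mapsto Ue^{t\Omega_{il}}$ and $W\mapsto We^{t\Omega_{il}}$ for $l>k$, because the upper left $k\times k$ block of $\Omega_{il}$ is zero. For distinct $i,j\le k<l$, we have $[\Omega_{il},\Omega_{jl}]=-\Omega_{ij}$. These fields and their brackets therefore span every tangent space.

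By the Chow–Rashevskii theorem, $V$ is locally constant as a function of $(U,W,R)$. The top $k$ singular values are simple, so a continuous path with fixed $s$ lifts locally to a continuous path of triples. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $s_i^0=s_i(P_0)$. Choose $\varepsilon$ so that the ball of radius $(3+2\sqrt k)\varepsilon$ about $P_0$ lies in $\mathcal P$, and so that
$$4\varepsilon<s_k^0-s_{k+1}^0,\qquad \frac{2k\varepsilon B^2}{(s_k^0-3\varepsilon)^2}<\frac1B.\tag{4}$$

Let $P,Q\in\mathcal N$ have the same $s$. Choose couplings under which $\|K_P-K_Q\|<2\varepsilon$, and lift both kernels to the supports of these couplings. Lifting only copies rows and columns, so it preserves $V$. The two lifts have the same marginals.

Let $K^t=(1-t)K_P+tK_Q$, with singular triples $(s_i^t,\phi_i^t,\psi_i^t)$. It lies within $3\varepsilon$ of $P_0$ and takes values in $(1/B,B)$. For $i\le k$, we have $|s_i^t-s_i|\le2\varepsilon$. The identity $\phi_i^t(x)=\langle K^t_x,\psi^t_i\rangle/s_i^t$ bounds $\|\phi^t_i\|_\infty$ by $B/(s_k^0-3\varepsilon)$, and the same bound holds for $\psi_i^t$. Define
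$$\widehat K^t=K^t+\sum_{i\le k}(s_i-s_i^t)\,\phi_i^t\otimes\psi_i^t .$$
By (4), this kernel is positive and its top $k$ singular values are $s$. It depends continuously on $t$, lies in $\mathcal P$, and joins the two lifts. Lemma 4 gives $V(P)=V(Q)$. Hence $\Theta$ is well defined on $s(\mathcal N)$.

For monotonicity, let $\phi,\psi$ belong to $P_0$. For $s$ in a small box about $s(P_0)$, the kernel
$$K=K_{P_0}+\sum_{i\le k}(s_i-s_i^0)\,\phi_i\otimes\psi_i$$
lies in $\mathcal N$. Split each of its rows into halves with profiles $K_x\pm\tau\psi_i$. For small $\tau>0$, uniformly in $s$, the result lies in $\mathcal N$.

Its Gram operator is larger by $\tau^2\psi_i\otimes\psi_i$. Thus $s_i$ becomes $\sqrt{s_i^2+\tau^2}$, and the other singular values are unchanged. The new $i$-th left singular function is proportional to $s_i\phi_i(x)\pm\tau$, so it separates the two halves. By Lemma 1(c), $V$ strictly decreases. Shrinking the box completes the proof. ∎

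*Proof of Corollary 1.* By Theorem 1, $V$ is constant along any dist-continuous path of regular distributions with fixed $s$ whose kernels are uniformly bounded above and away from zero.

First move linearly from $K$ to $1+\sum_{i\le k}s_i\phi_i\otimes\psi_i$, which is positive by hypothesis. Next, adjoin rows $\xi\in\{\pm1\}^k$ with profiles $1+\sum_is_i\xi_i\psi_i$. These are positive because $\|\phi_i\|_\infty\ge1$. Give the old rows masses $(1-t)p$ and the new rows masses $t2^{-k}$. The Gram operator is unchanged as $t$ runs from $0$ to $1$.

Do the same for columns. The endpoint is the kernel $1+\sum_is_i\xi_i\xi'_i$ on two uniform cubes, which depends only on $s$. ∎

### B.5 Proof of Proposition 1

Suppose that (1) is such an extractor. After adding a constant, we have $\ell\ge0$. Let $v_0$ be the infimum of the loss over constant encoders. It does not depend on the distribution, and $V\le v_0$.

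Take $1=t_0>t_1>\dots>t_k>t_{k+1}=0$ and a positive marginal $p$ on $\{0,\dots,k\}$. Let $E_j$ be conditional expectation for the partition into $\{1\},\dots,\{j\}$ and the remaining block. The Markov operator
$$\sum_{j=0}^k(t_j-t_{j+1})E_j$$
defines a regular distribution with both marginals $p$ and with $s=(t_1,\dots,t_k)$. If $p(0)=1-\eta$, then the pair $(0,0)$ has probability at least $1-2\eta$.

Choose members $P_\eta,Q,Q'$ of this family with
$$s_k(P_\eta)>s_1(Q),\qquad s_k(Q)>s_1(Q'),\qquad s_k(Q')>\tau.$$
Here $P_\eta$ has $p(0)=1-\eta$, while $Q$ and $Q'$ do not depend on $\eta$.

Singular values multiply under products. So $P_\eta\otimes Q$ is regular, and its top $k$ singular functions are those of $P_\eta$. Lemma 1(b,c) gives $V(P_\eta)=V(P_\eta\otimes Q)<V(Q)$. In the same way, $V(Q)<V(Q')\le v_0$.

On the other hand, the batch consisting only of $(0,0)$ gives $V(P_\eta)\ge(1-2\eta)^mv_0$. Letting $\eta\to0$ gives a contradiction.

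All these distributions are positive-pair distributions. For each factor, one draws $j$, then a block, then two independent points of that block. The merges act identically on both sides, so the proof also applies to a shared encoder. ∎

## C Proofs for Contrastive Objectives

### C.1 Generic Configurations

**Lemma 5.** *Let $P$ lie in a set $\mathcal N$ from Theorem 1. There are arbitrarily large finite sets $\mathcal X'$ and nonempty open sets $\mathcal O\subset(\mathbb R^k)^{\mathcal X'}$ with the following property. For each $z\in\mathcal O$, some member of $\mathcal N$ on $\mathcal X'\times\mathcal A$ has the same $r,s,\psi$ as $P$, and its $\phi(x)$ is an invertible affine function of $z_x$.*

*Proof.* Copy rows to obtain $\mathcal X'$, and extend $(1,\phi)$ to an orthonormal basis. For $z$ near $\phi$, replace $\phi$ by $z$ in this basis and apply Gram–Schmidt. The orthogonal map $O_z$ from the old basis to the new one fixes constants and tends to the identity as $z\to\phi$. The kernel $O_zK$ has the required properties. ∎

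Let $H$ be real-analytic on an open set $\mathcal D\subset\mathbb R^n\times\mathbb R^k$. Call $z$ a *thin zero* for $\omega$ if $(\omega,z)\in\mathcal D$ and $H(\omega,z)=0$, but $H(\omega,\cdot)$ does not vanish identically near $z$.

**Lemma 6.** *For almost every $(z_1,\dots,z_N)$, no $\omega$ has more than $n$ thin zeros among the $z_j$.*

*Proof.* At a thin zero, some $z$-derivative $\partial^\mu H$ vanishes while its $z$-gradient does not. Fix $n+1$ indices $j$ and a multi-index $\mu_j$ for each. Where these gradients are nonzero, the equations $\partial^{\mu_j}H(\omega,z_j)=0$ have independent differentials. They define a submanifold of $\mathbb R^n\times\mathbb R^{kN}$ of dimension $kN-1$. Its projection to $\mathbb R^{kN}$ is null. There are only countably many choices of indices and multi-indices. ∎

### C.2 Proof of Theorem 3

Take $\mathcal N$ and $\Theta$ from Theorem 1, centered at $P$.

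**Step 1: the identities.** Up to an additive constant, the gradient of (2) in the distribution is
$$-\sigma+\mathbb E_a\rho+\mathbb E_x\rho=-\tilde\sigma+\mathbb E_a\gamma+\mathbb E_x\gamma+\text{const}.$$
By Theorem 2, it equals $-\sum_i\theta_ih_i$ up to a constant. Comparing the doubly centered parts gives $\tilde\sigma=\sum_i\theta_i\phi_i\otimes\psi_i$. Comparing the one-variable parts gives part 2, where the two constants agree by averaging. Substituting into (2) yields
$$V(P)=c-\tfrac12\sum_i\theta_is_i.\tag{5}$$
These identities hold for every minimizer at every member of $\mathcal N$.

**Step 2: positivity.** With the marginals and encoders fixed, adding a doubly centered $D$ to $K$ changes the loss by exactly $-\langle\tilde\sigma,D\rangle$. Taking $D=\sum_it_i\,\phi_i\otimes\psi_i$ gives
$$\Theta(s+t)\le\Theta(s)-\theta^\top t\qquad\text{for small }t\in\mathbb R^k.\tag{6}$$
This too holds at every member of $\mathcal N$. With $t=-we_i$ and $w>0$, strict monotonicity of $\Theta$ gives $\theta_i>0$.

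**Step 3: ordering.** Let $i<j$ and $e=e_i-e_j$. Put $D=\phi_i\otimes\psi_i-\phi_j\otimes\psi_j$. For small $w>0$, the kernel $K-wD$ has spectrum $s-we$. Add to it
$$\sqrt{w(s_i-s_j-w)}\;(\phi_i\otimes\psi_j+\phi_j\otimes\psi_i).$$
The resulting symmetric $2\times2$ block has trace $s_i+s_j$ and determinant $s_is_j$, so the spectrum returns to $s$. By Step 1, the added term is orthogonal to the centered score kernel of any minimizer for $K-wD$. It therefore leaves that minimizer's loss unchanged. Together with (6), this gives
$$\Theta(s)\le\Theta(s-we)\le\Theta(s)+w(\theta_i-\theta_j).$$
Hence $\theta_i\ge\theta_j$.

Suppose that $\theta_i=\theta_j$. Then $\Theta$ is constant on a segment in direction $e$. By Lemma 5, we can choose $P'\in\mathcal N$ whose spectrum is interior to this segment and whose values $\phi'(x)$ do not all lie on a quadric. In particular, $(\phi_i')^2-(\phi_j')^2$ is not constant.

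Take a minimizer for $P'$, with weights $\theta'$. They are positive by Step 2 applied at $P'$, and (6) in the directions $\pm e$ gives $\theta_i'=\theta'_j$. The same encoders therefore remain minimizers after adding $w(\phi'_i\otimes\psi'_i-\phi'_j\otimes\psi'_j)$ to the kernel, for small $w$.

This perturbation changes neither $\tilde\sigma$ nor $\mathbb E_a\gamma$. Subtracting the two instances of part 2 shows that $w\theta_i'\big((\phi_i')^2-(\phi_j')^2\big)$ is constant. This contradiction proves part 1.

**Step 4: polynomial structure.** Let $\mu$ be a signed measure on $\mathcal X$ that annihilates all polynomials of degree at most two in $\phi$. For small $t$, put
$$P_t(x,a)=P(x,a)+t\,\mu(x)\,r(a)\Big(1+\sum_{i\le k}s_i\phi_i(x)\psi_i(a)\Big).$$
Its marginals are $p+t\mu$ and $r$. The functions $\phi_i$ remain centered and orthonormal, and direct summation gives
$$\mathbb E_{P_t}[\psi_i\mid x]=s_i\phi_i(x),\qquad \mathbb E_{P_t}[\phi_i\mid a]=s_i\psi_i(a).$$
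By the spectral gap, the top $k$ singular triples are unchanged. Theorem 1 gives $V(P_t)=V(P)$.

Since $r$ is fixed, $\mathcal L_{P_t}(\Phi,\Psi)$ is affine in $t$. It is at least $V(P)$, with equality at $t=0$, so it is constant. Hence $(\Phi,\Psi)$ remains a minimizer.

The weights $\theta$ are unchanged, because $\sigma$ is $\sum_i\theta_i\phi_i\otimes\psi_i$ plus one-variable terms, and $\phi$ is still centered. By (5), $c$ is unchanged too. The second identity of part 2 now gives $\sum_x\mu(x)\gamma(x,a)=0$ for every $a$.

As $\mu$ was arbitrary, each function $\gamma(\cdot,a)$ is a polynomial of degree at most two in $\phi$. By symmetry, each $\gamma(x,\cdot)$ is such a polynomial in $\psi$. So $\gamma$ lies in the tensor product of these two polynomial spaces, which is part 3. ∎

### C.3 Proof of Theorem 4

Write $\Gamma(y)=g(y)-y$, so that $\gamma=\Gamma\circ\sigma$ and $\Gamma''>0$.

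**Step 1: identities at finitely many points.** Use the column version of Lemma 5 to choose a distribution with $|\mathcal A|\ge9$ whose points $\psi(a)$ are distinct, with no three collinear. This is possible because $k\ge2$.

Then use the row version with $\mathcal X'$ large, and take a minimizer for a configuration $(z_x)\in\mathcal O$. By Theorem 3,
$$\sigma(x,a)=\alpha_x+\lambda_a(z_x),\qquad \Gamma\big(\alpha_x+\lambda_a(z_x)\big)=q_a(z_x),\tag{7}$$
where $\alpha_x\in\mathbb R$, each $\lambda_a$ is affine, and each $q_a$ has degree at most two. The gradients $w_a=\nabla\lambda_a$ are the images of the points $\psi(a)$ under one invertible linear map. They are thus distinct, with no three collinear.

The coefficient vector $\omega=(\lambda_a,q_a)_{a\in\mathcal A}$ lies in $\mathbb R^n$, where $n$ does not depend on $|\mathcal X'|$.

**Step 2: identities on an open set.** Label two contexts $1$ and $2$. Let $\mathcal D$ be the set of pairs $(\omega,z)$ for which $\lambda_1(z)\ne\lambda_2(z)$ and the equation
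$$\Gamma(\alpha+\lambda_1(z))-\Gamma(\alpha+\lambda_2(z))=q_1(z)-q_2(z)$$
has a solution $\alpha$ with $\alpha+\lambda_a(z)\in I$ for all $a$.

The admissible $\alpha$ form an interval. On it, the left side has nonzero derivative, since $\Gamma'$ is strictly increasing. So the solution is unique. By the implicit function theorem, $\mathcal D$ is open and $\alpha(\omega,z)$ is analytic. Define
$$H(\omega,z)=\sum_a\big[\Gamma(\alpha(\omega,z)+\lambda_a(z))-q_a(z)\big]^2 .$$

Take $|\mathcal X'|>n+k$. Choose the configuration outside the null set of Lemma 6, with no $k+1$ of its points on a hyperplane. For the resulting $\omega$, at most $k$ points satisfy $\lambda_1=\lambda_2$. By (7), all the others are zeros of $H(\omega,\cdot)$, and at most $n$ of them are thin. Hence there is a nonempty open subset of $\mathbb R^k$ on which, for an analytic function $\alpha$,
$$\Gamma\big(\alpha(z)+\lambda_a(z)\big)=q_a(z)\qquad\text{for every }a.\tag{8}$$
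Shrink this set so that the values $\lambda_a(z)$ are pairwise distinct on it.

**Step 3: the third derivative.** Fix $z$ in this set. Put $y_a=\alpha(z)+\lambda_a(z)$ and $v_a=\nabla\alpha(z)+w_a$. Differentiating (8) three times in a direction $u$ gives
$$\Gamma'''(y_a)(v_a^\top u)^3+3\Gamma''(y_a)(v_a^\top u)\,\alpha''[u,u]+\Gamma'(y_a)\,\alpha'''[u,u,u]=0.\tag{9}$$

At most one context has $\Gamma'(y_a)=0$, and at most one has $v_a=0$. At least seven contexts remain. A line through the origin contains at most two of their vectors $v_a$, so they give at least four distinct hyperplanes $v_a^\perp$.

By (9), the cubic form $\alpha'''$ vanishes on these hyperplanes. It is divisible by four nonproportional linear forms, and hence is zero. Dividing the polynomial identity (9) by $v_a^\top u$ now gives
$$\Gamma'''(y_a)(v_a^\top u)^2+3\Gamma''(y_a)\,\alpha''[u,u]=0.$$
So $\alpha''$ vanishes on the same hyperplanes and is also zero. It follows from (9) that $\Gamma'''(y_a)=0$ whenever $v_a\ne0$.

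This holds at every $z$ in the open set. Where $v_a\neq0$, the function $z\mapsto y_a$ covers an interval. Thus $g'''=\Gamma'''$ vanishes on an interval, and by analyticity on all of $I$.

**Converse.** For a strictly convex quadratic $g$, choose $y_0$ with $g'(y_0)=1$. Then $g(y_0+t)=g(y_0)+t+\kappa t^2$ for some $\kappa>0$. Take $\sigma(u,v)=y_0+u^\top v$ on $\mathbb R^k\times\mathbb R^k$. Up to a term independent of the encoders, the objective is
$$\kappa\,\Big\|\Phi^\top\Psi-\frac{K-1}{2\kappa}\Big\|^2 .$$
When $s_k>s_{k+1}$, the truncated SVD is the unique best rank-$k$ approximation in Hilbert–Schmidt norm, by the Schmidt–Eckart–Young theorem. Hence the coordinates of $\Phi$ and $\Psi$ span the top $k$ left and right singular spaces, and Definition 1 holds. ∎
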